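# Tail Exponents of the Randomized Primal-Dual Coordinate Method for Linear Constrained Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Zhao (2020) proved an $O(1/t)$ rate for the randomized primal-dual coordinate (RPDC) method, and a linear rate under global strong metric subregularity. Both hold in expectation. We study how far they extend to higher moments and small failure probabilities $\delta$, for $N\ge2$ blocks, the Euclidean core function and constant parameters in their admissible range. For every such choice of parameters, the worst-case error of the averaged iterate grows polynomially in $1/\delta$, and high moments of the iterates can grow exponentially, even under global strong metric subregularity. We show that the worst-case tail exponent is $1+\Theta(R-\sigma)$, where $\sigma<1$ and $R>1$ are the two step size conditions of Zhu and Zhao. Markov's inequality thus gives the right exponent in the limit where both conditions become tight, and no reduction of the primal step removes the heavy tails. When the parameters may depend on $\delta$, we determine the best high-probability $O(1/t)$ bound up to absolute constants. Its coupling term carries a factor $\sqrt{\ln(1/\delta)}$.

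## 1. Introduction

We study the linear constrained convex program

$$
\text{(P)}\qquad \min\ F(u)=G(u)+\sum_{i=1}^N J_i(u_i)\quad\text{s.t.}\quad Au=b,\quad u\in\mathbf U=\mathbf U_1\times\dots\times\mathbf U_N,
$$

with $G$ smooth, the $J_i$ possibly nonsmooth, and $A=(A_1,\dots,A_N)$. RPDC uses a primal step $\epsilon$, a penalty $\gamma$, a dual step $\rho$ and a core function $K$, with Bregman distance $D(u,v)=K(u)-K(v)-\langle\nabla K(v),u-v\rangle$.

**Algorithm 1 (RPDC; Zhu and Zhao, 2020).** For $k=0,1,\dots$, draw $i=i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past, and set

$$
\begin{aligned}
q^k&=p^k+\gamma(Au^k-b),\\
u^{k+1}&=\arg\min_{u\in\mathbf U}\ \langle\nabla_iG(u^k)+A_i^\top q^k,u_i\rangle+J_i(u_i)+\tfrac1\epsilon D(u,u^k),\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b).
\end{aligned}
$$

We write $w^k=(u^k,p^k)$ and $\bar u_t=\frac1{t+1}\sum_{k=0}^tu^{k+1}$.

### 1.1 Motivation

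A large problem is usually solved once, so one wants a guarantee for a single run. Markov's inequality turns the expected rate of $\bar u_t$ into an error $O(1/(\delta t))$ with probability $1-\delta$. Without the constraint $Au=b$, coordinate descent decreases the objective along every path, and $1/\delta$ can be replaced by $\ln(1/\delta)$ (Richtárik and Takáč, 2014).

RPDC has no such monotonicity. While a block waits to be drawn, the multiplier keeps accumulating that block's residual, so a long wait can amplify the error. Zhu and Zhao control this effect on average by requiring $\rho<2\gamma/(2N-1)$. We ask how much control their conditions give over the tails.

### 1.2 Related works

RPDC randomizes the auxiliary problem method of Cohen and Zhu (1984). Expected $O(1/t)$ rates for related methods are due to Dang and Lan (2014), Chambolle et al. (2018) and Gao et al. (2019), the last with $\rho=\gamma/N$. For this choice,

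$$q^{k+1}=q^k+\rho\big[A\big(u^{k+1}+N(u^{k+1}-u^k)\big)-b\big].$$

Hence, with $G=0$ and the Euclidean core, RPDC is a case of the stochastic primal-dual hybrid gradient method (SPDHG). Alacaoglu et al. (2022) proved almost sure convergence of SPDHG, and expected linear convergence under metric subregularity. They point to rare distant excursions as an obstacle in the analysis. Their paper and that of Zhu and Zhao are the closest to ours.

High-probability bounds are available for other primal-dual schemes. Lu and Yang (2021) treat a restarted extragradient method with variance reduction, and Laguel et al. (2023) treat an accelerated method with light-tailed gradient noise.

That multiplicative noise produces power laws goes back to Kesten (1973). For stochastic approximation, see Srikant and Ying (2019), Gürbüzbalaban et al. (2021), Agrawal et al. (2026), and especially Durmus et al. (2021), who give upper and lower polynomial tail bounds for linear recursions with a fixed step. In that linear theory, the number of controlled moments grows as the step shrinks. For RPDC it stays bounded when $\epsilon$ and $\rho$ both tend to zero with $\gamma/\rho$ fixed.

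Our Lyapunov function is modelled on that of Zhu and Zhao, with a different weight on the augmented Lagrangian. Lemma 3 uses the classical amplitude and phase method for randomly perturbed oscillators (Pastur and Figotin, 1992; Khasminskii, 2012).

### 1.3 Main contributions and outline

All results assume $N\ge2$ and constant admissible parameters. The numbers $R$ and $\sigma$ are defined in Assumption 2. Items (ii)–(iv) use the Euclidean core.

- (i) For every additive, smooth and strongly convex core, the factor $1/\delta$ improves to $\delta^{-1/\nu}$ with $\nu=1+c(R-\sigma)$. Here $c>0$ depends only on the condition number of the core.
- (ii) The exponent $\nu$ cannot exceed an explicit number $\bar\nu$, even with one constraint and global strong metric subregularity. For $\rho=\gamma/N$ we have $\bar\nu\le3+4/(N-1)$, whatever the primal step.
- (iii) These bounds determine the best exponent as $1+\Theta(R-\sigma)$, with absolute constants.
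- (iv) We find the best high-probability $O(1/t)$ bound over all admissible parameters, up to absolute constants. It is attained with $\rho=\gamma/(N\ln(1/\delta))$.

Section 2 fixes notation. Sections 3 and 4 give the upper and lower bounds on the error. Section 5 treats parameter selection and the portfolio problem, and Section 6 concludes. The proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Notations and assumptions

Let $L(u,p)=F(u)+\langle p,Au-b\rangle$ and $L_\gamma(u,p)=L(u,p)+\frac\gamma2\|Au-b\|^2$. All spaces are finite dimensional, and $N\ge2$.

**Assumption 1.** The sets $\mathbf U_i$ are closed and convex, and the $J_i$ are proper, convex and lower semicontinuous. The function $G$ is convex with $B_G$-Lipschitz gradient on $\mathbf U$. The Lagrangian has a saddle point $w^*=(u^*,p^*)$. The starting point satisfies $u^0\in\mathbf U$ and $F(u^0)<\infty$.

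**Assumption 2.** The core $K(u)=\sum_iK_i(u_i)$ is $\beta$-strongly convex with $B$-Lipschitz gradient on $\mathbf U$. The positive parameters satisfy

$$
\frac{\epsilon(B_G+\gamma\|A\|^2)}{\beta}\le\sigma<1,\qquad R:=\frac{2\gamma+\rho}{2N\rho}>1 .
$$

These are the step size conditions of Zhu and Zhao, since $R>1$ means $\rho<2\gamma/(2N-1)$. Additivity of $K$ ensures that only the drawn block changes. We put $\kappa=B/\beta$. The Euclidean core is $K=\frac12\|\cdot\|^2$.

We measure optimality by $\Psi(u)=L(u,p^*)-F(u^*)$, which is nonnegative on $\mathbf U$. Since

$$F(u)-F(u^*)=\Psi(u)-\langle p^*,Au-b\rangle,\tag{1}$$

bounds on $\Psi$ and on feasibility give two-sided bounds on suboptimality.

### 2.2 Karush-Kuhn-Tucker mapping and tail exponents

With $J=\sum_iJ_i$, the KKT mapping is

$$H(w)=\big(\nabla G(u)+\partial J(u)+A^\top p+\mathcal N_{\mathbf U}(u),\ b-Au\big).$$

Global strong metric subregularity (GSMS) means that $0\in H(w^*)$ and, for some $\mathfrak c$, $\|w-w^*\|\le\mathfrak c\,\mathrm{dist}(0,H(w))$ for all $w$.

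**Definition 1 (Tail exponents).** Fix the Euclidean core and $N,\epsilon,\gamma,\rho,\sigma$ with $0<\sigma<1<R$. An *instance* consists of a problem, a saddle point and a starting point satisfying Assumptions 1 and 2. Put $E_0=\|w^0-w^*\|^2+\Psi(u^0)$.

- $\nu_{\rm opt}$ is the supremum of those $\nu$ for which some constant $C$ gives
$$\mathbb P\big((t+1)\Psi(\bar u_t)>CE_0\,\delta^{-1/\nu}\big)\le\delta$$
for all instances, all $t\ge0$ and all $\delta\in(0,1)$.
- $\nu_{\rm feas}$ is defined in the same way with $(t+1)^2\|A\bar u_t-b\|^2$ in place of $(t+1)\Psi(\bar u_t)$.
- $\nu_{\rm lin}$ is the supremum of those $\nu$ for which $\mathbb E\|w^k-w^*\|^{2\nu}\to0$ linearly on every instance with GSMS.

The constant $C$ may depend on $\nu$ and on all the fixed parameters. The analysis in expectation shows that each exponent is at least $1$. A bound polylogarithmic in $1/\delta$ would make the corresponding exponent infinite.

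## 3. Tail bounds for RPDC

Let $r^k=Au^k-b$, $y^k=p^k-\rho r^k-p^*$ and $S=(1+R)/2$. Note that $y^{k+1}=p^k-p^*$. Define

$$
V_k=\frac{D(u^*,u^k)}\epsilon+\frac{\|y^k\|^2}{2N\rho}+S\Big[\Psi(u^k)+\langle y^k,r^k\rangle+\frac\gamma2\|r^k\|^2\Big],\qquad
W_k=V_k+\frac1{2N}\sum_{j<k}\Psi(u^j).
$$

**Lemma 1 (Bounds on $V_k$).** Let Assumptions 1 and 2 hold. Put $X=\sqrt\gamma\,\|r^k\|$, $Y=\|y^k\|/\sqrt\gamma$ and $Z=\sqrt{\beta/\epsilon}\,\|u^k-u^*\|$. Then $X\le Z$ and

$$
\frac{Z^2}8+\frac R{40}(X^2+Y^2)+\frac R2\Psi(u^k)\ \le\ V_k\ \le\ \frac{\kappa Z^2}2+R\big(X^2+Y^2+\Psi(u^k)\big).
$$

Each primal step decreases $L_\gamma$ along every path. The weight $S$ amplifies this decrease enough to compensate for the convexity of a power of $W_k$.

**Lemma 2 (A power of $W_k$ is a supermartingale).** There is $c\in(0,1]$, depending only on $\kappa$, such that under Assumptions 1 and 2 the sequence $W_k^\nu$ is a supermartingale for $\nu=1+c(R-\sigma)$.

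**Theorem 1 (High-probability rate and higher moments).** Let Assumptions 1 and 2 hold, and let $\nu$ be as in Lemma 2.

(i) For each $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge0$,

$$
\Psi(\bar u_t)\le\frac{2NV_0}{t+1}\,\delta^{-1/\nu},\qquad
\|A\bar u_t-b\|\le\frac{13}{t+1}\sqrt{\frac{NV_0}\rho}\ \delta^{-1/(2\nu)} .
$$

(ii) Under GSMS, $\mathbb E\|w^k-w^*\|^{2\nu'}\to0$ linearly for every $\nu'\in[1,\nu)$.

## 4. Lower bounds for RPDC under global strong metric subregularity

From here on the core is Euclidean. Fix $N,\epsilon,\gamma,\rho,\sigma$ with $0<\sigma<1<R$. Let $T$ be the time between two draws of a given block, so that $\mathbb P(T=j)=\frac1N(1-\frac1N)^{j-1}$ for $j\ge1$. For $0<s<1$, put $\vartheta(s)=\frac{\rho s}{\gamma(2-s)}$. Define $\nu_0$, $\nu_1>1$ and $\bar\nu$ by

$$
\nu_0=\frac{4\gamma}{(N-1)\rho}-1,\qquad
\mathbb E\,|1-\vartheta(\sigma)T|^{2\nu_1}=1,\qquad
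\bar\nu=\min\{\nu_0,\nu_1\}.
$$

We have $\nu_0>3$. To see that $\nu_1$ is well defined, write $\vartheta=\vartheta(\sigma)<2/(2N-1)$. Then

$$\mathbb E(1-\vartheta T)^2=1-2N\vartheta+N(2N-1)\vartheta^2<1.\tag{2}$$

The map $\nu\mapsto\mathbb E|1-\vartheta T|^{2\nu}$ is convex and tends to infinity. It therefore equals $1$ at exactly one $\nu_1>1$ and exceeds $1$ beyond it.

### 4.1 A problem with one constraint

For $a>0$, consider the problem with scalar blocks

$$
(\mathrm E_a)\qquad\min_{u\in\mathbf R^N}\ \sum_{i\ge2}\tfrac12u_i^2\quad\text{s.t.}\quad au_1=0,
$$

where $G=0$ and $J_1=0$. Its KKT mapping is linear and invertible, so GSMS holds at $w^*=0$. We start the blocks $i\ge2$ at zero, where they remain. With $x=u_1$ and $\chi_k=\mathbf 1\{i(k)=1\}$, RPDC reads

$$
x^{k+1}=x^k-\chi_k\,\epsilon a\,(p^k+\gamma ax^k),\qquad p^{k+1}=p^k+\rho ax^{k+1}.\tag{3}
$$

For small $a$ this is a slow rotation whose amplitude is asymptotically log-normal. To state this, put

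$$z^k=\frac{x^k}{\sqrt\epsilon}+\mathrm i\,\frac{y^k}{\sqrt{N\rho}}\in\mathbf C,\qquad h=a\sqrt{\epsilon\rho/N}.$$

We write $\|\cdot\|_{2\nu}$ for the $L^{2\nu}$ norm of a random variable.

**Lemma 3 (Small $a$).** Fix $\tau>0$, and let $\bar k=\lfloor\tau/h^2\rfloor$ and $k'=\lfloor\pi/(2h)\rfloor$. Let $a\to0$, with any deterministic $z^0\ne0$ that may depend on $a$.

(i) $\ln|z^{\bar k}/z^0|^2$ converges in law to a normal variable with variance $v=(N-1)\tau/2$ and mean $-\nu_0v/2$.

(ii) $z^{\bar k+k'}/z^{\bar k}\to\mathrm i$ in probability.

(iii) If $\nu>\nu_0$, then $\tau$ can be chosen so that, for all sufficiently small $a$, $\|z^{\bar k}\|_{2\nu}\ge3|z^0|$ for every $z^0$.

**Lemma 4 (General $a$).** Let $s=\epsilon\gamma a^2<1$, and let $\nu\ge1$ satisfy $\mathbb E|1-\vartheta(s)T|^{2\nu}>1$. If $x^0=0$ and $p^0=1$, then $\limsup_k(\mathbb E|x^k|^{2\nu})^{1/k}>1$.

### 4.2 The tail exponents of RPDC

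**Theorem 2 (Heavy tails).** Let $\nu>\bar\nu$. Each statement below is realized by an instance with one constraint, GSMS, $u^0=u^*$, $p^*=0$ and $p^0=1$.

(i) There is an instance with $\limsup_k\big(\mathbb E\|w^k-w^*\|^{2\nu}\big)^{1/k}>1$.

(ii) There is an instance on which, for every $C$, some $t$ and $\delta$ satisfy
$$\mathbb P\big((t+1)^2\|A\bar u_t-b\|^2>C\delta^{-1/\nu}\big)>\delta .$$

(iii) For every $C$, there are $\delta$ and an instance such that, for all sufficiently large $t$,
$$\mathbb P\big((t+1)[F(\bar u_t)-F(u^*)]>C\delta^{-1/\nu}\big)>\delta .$$
The subregularity constant $\mathfrak c$ can be chosen independently of $C$.

Theorems 1 and 2 together give the main result.

**Theorem 3 (Order of the tail exponents).** There are absolute constants $c,C>0$ such that, for the Euclidean core, all $N\ge2$ and all parameters with $0<\sigma<1<R$,

$$
1+c(R-\sigma)\ \le\ \nu_{\rm opt},\ \nu_{\rm feas},\ \nu_{\rm lin}\ \le\ \bar\nu\ \le\ 1+C(R-\sigma).
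$$

As $\sigma\uparrow1$ and $\rho\uparrow2\gamma/(2N-1)$, all three exponents tend to $1$. So no moment of order above two converges throughout the parameter range of Zhu and Zhao. Likewise, no power of $1/\delta$ smaller than the first bounds the suboptimality throughout that range.

For $\rho=\gamma/N$, the exponents are at most $\nu_0=3+4/(N-1)$, however small $\epsilon$ and $\rho$ are. Our examples have $G=0$, so this also applies to SPDHG.

On a fixed instance with GSMS, Markov's inequality still gives the last iterate a complexity logarithmic in $1/\delta$. There is no conflict, since Theorem 2 concerns moments and the averaged iterate.

## 5. Parameter selection and the machine learning portfolio problem

### 5.1 Parameters for a prescribed confidence level

Fix $\bar B\ge0$ and $\bar A,\bar D,M,\bar e>0$, and put

$$\mathrm{Err}(u)=|F(u)-F(u^*)|+M\|Au-b\|.$$

Consider all $N$-block problems and starting points that satisfy Assumption 1 and

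$$
B_G\le\bar B,\quad\|A\|\le\bar A,\quad\|u^0-u^*\|\le\bar D,\quad p^0=0,\quad\|p^*\|\le M,\quad\mathrm{Err}(u^0)\le\bar e .
$$

Call $(\epsilon,\gamma,\rho)$ admissible for this class if $\epsilon(\bar B+\gamma\bar A^2)<1$ and $\rho<2\gamma/(2N-1)$. Let $\Gamma(\delta)$ be the infimum of those $\Gamma$ for which some admissible triple guarantees

$$\mathbb P\big(\mathrm{Err}(\bar u_t)>\Gamma/(t+1)\big)\le\delta$$

for all $t\ge0$ on the whole class.

**Theorem 4 (Optimal dependence on the confidence level).** Let $0<\delta\le1/20$ and $\ell=\ln(1/\delta)$. For the Euclidean core, up to absolute constant factors,

$$
\Gamma(\delta)\asymp N\big(\bar B\bar D^2+\bar A\bar DM\sqrt\ell+\bar e\,\ell\big).
$$

The upper bound holds simultaneously for all $t$ with

$$
\gamma=\frac{M}{\bar A\bar D/\sqrt\ell+\bar e/M},\qquad
\epsilon=\frac1{2(\bar B+\gamma\bar A^2)},\qquad
\rho=\frac\gamma{N\ell}.\tag{4}
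$$

### 5.2 Machine learning portfolio problem

High moments can also diverge in the portfolio application of Zhu and Zhao:

$$
\text{(MLP)}\qquad\min_{u\in\mathbf R^n}\ \tfrac12u^\top\Sigma u+\lambda\|u\|_1\quad\text{s.t.}\quad\mu^\top u=0,\quad\mathbf 1_n^\top u=1 .
$$

Here $G$ is the quadratic term. Let block 1 consist of the first two assets.

**Proposition 1.** Let $\lambda\ge0$, $\epsilon\gamma n<1$, $\rho<2\gamma/(2N-1)$ and $\nu>\nu_0$. There are $a,\alpha>0$ such that (MLP) with $\Sigma=\alpha I$ and $\mu=\frac a{\sqrt2}(1,-1,0,\dots,0)$ satisfies Assumptions 1 and 2 for some $\sigma<1$, and, from a suitable starting point,

$$\limsup_k\big(\mathbb E\|w^k-w^*\|^{2\nu}\big)^{1/k}>1 .$$

The solution is $u^*=\mathbf 1_n/n$, and $\mu_1\ne\mu_2$. The instance therefore meets the condition for GSMS in Proposition 2 of Zhu and Zhao, and its second moment converges linearly.

## 6. Conclusions

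With the Euclidean core and constant admissible parameters, the expected rates of RPDC extend to a finite range of higher moments. The width of that range is of order $R-\sigma$. A worst-case bound logarithmic in $1/\delta$ for the averaged iterate requires parameters that depend on $\delta$, and (4) is an optimal choice up to constants.

The lower bounds are specific to RPDC. The constants in Theorem 3 are far apart, and we have not found the exact exponents. In particular, we do not know whether they tend to $\nu_0$ as $\sigma\to0$.

---

# Supplementary material

Replacing $K$ by $K/\beta$ and $\epsilon$ by $\epsilon/\beta$ changes neither the iterates nor $V_k$. We therefore take $\beta=1$ and $B=\kappa$. The symbol $\lesssim$ hides a constant that depends only on $\kappa$. We often use

$$\rho\le\frac{2\gamma}3,\qquad\frac\gamma{N\rho}=R-\frac1{2N},\qquad\max\{1,R/2\}\le S\le R .$$

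## A. Proof of Lemma 1

Since $r^k=A(u^k-u^*)$ and $\epsilon\gamma\|A\|^2\le1$, we have $X\le Z$. Also $\gamma/(N\rho)\ge2S-\frac54$. Therefore

$$
2V_k\ge\tfrac14Z^2+2S\Psi(u^k)+\Big[(S+\tfrac34)X^2-2SXY+(2S-\tfrac54)Y^2\Big].
$$

The bracketed form has determinant $S^2+\frac S4-\frac{15}{16}\ge\frac5{16}S^2$ and trace in $(0,3S]$. Its least eigenvalue is thus at least $5S/48\ge R/20$, which gives the lower bound.

The upper bound follows from $D(u^*,u^k)/\epsilon\le\kappa Z^2/2$ and $XY\le(X^2+Y^2)/2$. ∎

## B. Proof of Lemma 2

Condition on the draws before iteration $k$, drop the index $k$, and write $\Psi=\Psi(u)$. Let $u^{(i)}$ be the next iterate if block $i$ is drawn, and let $v_i$ be its $i$th block. Put

$$
d_i=\frac{\|v_i-u_i\|^2}{2\epsilon},\qquad
\omega_i=L_\gamma(u,p)-L_\gamma(u^{(i)},p),\qquad
e_i=\frac{D(u^*,u^{(i)})-D(u^*,u)}\epsilon .
$$

The symbol $\mathbb E_i$ denotes the average over $i$.

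*Step 1: the mean decrease.* Define

$$\ell_i(z)=\langle\nabla_iG(u)+A_i^\top q,\ z-u_i^*\rangle+J_i(z)-J_i(u_i^*),\qquad s_i=\ell_i(u_i)-\ell_i(v_i).$$

Optimality of $v_i$ gives, for all $z\in\mathbf U_i$,

$$\ell_i(v_i)-\ell_i(z)\le\tfrac1\epsilon\langle\nabla K_i(v_i)-\nabla K_i(u_i),\ z-v_i\rangle.\tag{5}$$

With $z=u_i$ this gives $s_i\ge2d_i$. The smooth part of $L_\gamma(\cdot,p)$ is convex with $(\sigma/\epsilon)$-Lipschitz gradient, so

$$d_i\le s_i-\sigma d_i\le\omega_i\le s_i.\tag{6}$$

With $z=u_i^*$, the right side of (5) equals $-e_i-D(u^{(i)},u)/\epsilon$, which is at most $-e_i-d_i$. By (6),

$$e_i\le-\ell_i(u_i)+\omega_i-(1-\sigma)d_i.\tag{7}$$

Convexity of $G$ and the identity $q-p^*=y+(\gamma+\rho)r$ give

$$\textstyle\sum_i\ell_i(u_i)\ge\Psi+\langle y,r\rangle+(\gamma+\rho)\|r\|^2.\tag{8}$$

The next value of $y$ is $y+\rho r=p-p^*$. The next value of the bracket in $V$ is $L_\gamma(u^{(i)},p)-F(u^*)$, so the bracket changes by $\rho\|r\|^2-\omega_i$. Hence, if block $i$ is drawn,

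$$
W_{k+1}-W=e_i-S\omega_i+\Theta,\qquad
\Theta=\frac{2\langle y,r\rangle+\rho\|r\|^2+\Psi}{2N}+S\rho\|r\|^2.\tag{9}
$$

Average (9) over $i$ and use (7) and (8). The terms $\langle y,r\rangle$ cancel, and $\|r\|^2$ has coefficient $(S-R)\rho\le0$. We obtain

$$
\Delta:=W-\mathbb E_iW_{k+1}\ \ge\ \frac\Psi{2N}+\frac{R-1}2\,\mathbb E_i\omega_i+(1-\sigma)\,\mathbb E_id_i\ \ge0.\tag{10}
$$

If $W=0$, then $W_{k+1}=0$ and there is nothing to prove. Otherwise write the increment (9) as $x_iW$, so that $x_i\ge-1$. We must show $\mathbb E_i(1+x_i)^\nu\le1$.

*Step 2: bounds on the increments.* Let $g=\nabla G(u)-\nabla G(u^*)+A^\top(q-p^*)$, and write

$$\ell_i(z)=\langle g_i,z-u_i^*\rangle+\psi_i(z).$$

Because $u^*$ minimizes $L(\cdot,p^*)$ on the product set $\mathbf U$, each $\psi_i$ is nonnegative on $\mathbf U_i$. Convexity of $G$ gives $\sum_i\psi_i(u_i)\le\Psi$. By Lemma 1, $\Psi\lesssim W$ and $\epsilon\|g\|^2\le(Z+Y+2X)^2\lesssim W$.

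Now $s_i\le\|g_i\|\sqrt{2\epsilon d_i}+\psi_i(u_i)$. Together with $2d_i\le s_i$, this gives $s_i\le\epsilon\|g_i\|^2+2\psi_i(u_i)$. These two bounds and (6) yield

$$
\sum_id_i\le\sum_i\omega_i\lesssim W,\qquad\omega_i^2\lesssim W\big(d_i+\psi_i(u_i)\big).\tag{11}
$$

Let $Z_i=\|u_i-u_i^*\|/\sqrt\epsilon$. The identity

$$\epsilon e_i=\langle\nabla K_i(v_i)-\nabla K_i(u_i),\ u_i-u_i^*\rangle+D(u,u^{(i)})$$

gives

$$|e_i|\le\kappa\big(Z_i\sqrt{2d_i}+d_i\big)\lesssim\sqrt{Wd_i}.\tag{12}$$

Since $S\rho\le R\rho\le4\gamma/(3N)$, Lemma 1 also gives $|\Theta|\lesssim W/(NR)$. By (6), (9), (12) and Young's inequality,

$$
x_iW\le\Big(\kappa Z_i\sqrt{2d_i}-\frac S2d_i\Big)+\Big(\kappa-\frac S2\Big)d_i+|\Theta|
\le\frac{\kappa^2}S\Big(Z_i^2+\frac{d_i}2\Big)+|\Theta| .
$$

Summing over $i$, we find $C_1=C_1(\kappa)\ge1$ with

$$\textstyle\sum_i(x_i)_+\le C_1/R.\tag{13}$$

We require $c\le1/(6C_1)$ and distinguish two cases.

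*Step 3: some $x_j\le-6C_1/R$.* Since $x_j\ge-1$, we have $R\ge6C_1$. Hence $\nu\le1+cR\le R/(3C_1)$, and $\theta:=\nu C_1/R$ is at most $\frac13$.

By (13), $(1+x_i)^\nu-1\le2\nu(x_i)_+$ for each $i$, and these bounds sum to at most $2\theta$. For the index $j$,

$$(1+x_j)^\nu-1\le\exp(-6\theta)-1\le-2\theta .$$

Thus $\mathbb E_i(1+x_i)^\nu\le1$.

*Step 4: all $x_i>-6C_1/R$.* Then $\Delta\lesssim W/R$. By (6), (9) and (12), $R\omega_i\lesssim\sqrt{W\omega_i}+W/R$, and therefore $\omega_i\lesssim W/R^2$.

Put $\xi_i=e_i-\omega_i$. Since $\Theta$ does not depend on $i$, splitting the second moment into squared mean and variance gives

$$W^2\,\mathbb E_ix_i^2\le\Delta^2+2(S-1)^2\,\mathbb E_i\omega_i^2+2\,\mathbb E_i\xi_i^2 .$$

Let $\eta=R-\sigma=(R-1)+(1-\sigma)\le R$. For the first two terms, (10) gives

$$\eta\Delta^2\lesssim W\Delta,\qquad
\eta(S-1)^2\,\mathbb E_i\omega_i^2\lesssim W(R-1)\,\mathbb E_i\omega_i\lesssim W\Delta .$$

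For the third, (6), (11) and (12) give both $\xi_i^2\lesssim W\omega_i$ and $\xi_i^2\lesssim W(d_i+\psi_i(u_i))$. Use the first bound with the summand $R-1$ of $\eta$, and the second with $1-\sigma$. Then (10) gives $\eta\,\mathbb E_i\xi_i^2\lesssim W\Delta$. Altogether, for some $C_2=C_2(\kappa)$,

$$\eta\,\mathbb E_ix_i^2\le C_2\Delta/W.\tag{14}$$

If $x\ge-1$ and $(\nu-1)x\le1$, then

$$(1+x)^\nu\le(1+x)\big[1+(\nu-1)x+(\nu-1)^2x^2\big]\le1+\nu x+2\nu(\nu-1)x^2 .$$

By (13), this applies to each $x_i$. With (14),

$$\mathbb E_i(1+x_i)^\nu\le1-\nu(1-2cC_2)\Delta/W .$$

The choice $c=\min\{1/(6C_1),\,1/(2C_2)\}$ completes the proof. ∎

## C. Proof of Theorem 1

(i) The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta$,

$$\sup_kW_k\le\bar W:=V_0\,\delta^{-1/\nu}.$$

On this event $\sum_j\Psi(u^j)\le2N\bar W$, and convexity of $\Psi$ gives the first bound. Lemma 1 and $\gamma/R\le N\rho$ give $\|y^k\|^2\le40N\rho\bar W$. The second bound then follows from

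$$\rho(t+1)(A\bar u_t-b)=p^{t+1}-p^0=y^{t+2}-y^1.\tag{15}$$

(ii) By Lemmas 1 and 2, $\sup_k\mathbb E\|w^k-w^*\|^{2\nu}<\infty$. Zhu and Zhao (2020, Lemma 3(i) and Theorem 3) show that $\mathbb E\|w^k-w^*\|^2\to0$ linearly under Assumptions 1 and 2 and GSMS. Hölder's inequality interpolates between these two facts. ∎

## D. Proof of Lemma 3

Put $g=\gamma/\rho$ and $\zeta=N\chi_k$, so that $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=N$. With $z^k=z_1+\mathrm iz_2$, recursion (3) becomes

$$z_1^+=z_1-\zeta\big(hz_2+(1+g)h^2z_1\big),\qquad z_2^+=z_2+hz_1 .$$

For $\varphi=\varphi_k=\arg z^k$, this reads

$$
\frac{z^{k+1}}{z^k}=1+\mathrm ih-e^{-\mathrm i\varphi}\big[(\zeta-1)h\sin\varphi+\zeta(1+g)h^2\cos\varphi\big].\tag{16}
$$

In particular, $z^k$ never vanishes when $h$ is small. All error terms below are uniform in $\varphi$ and $\zeta$.

(i) Expanding the logarithm gives

$$
\ln\Big|\frac{z^{k+1}}{z^k}\Big|^2=-(\zeta-1)h\sin2\varphi+h^2\Big[\zeta^2\sin^2\varphi+\big(1-2\zeta(1+g)\big)\cos^2\varphi-\frac{(\zeta-1)^2}2\sin^22\varphi\Big]+O(h^3).
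$$

Up to $O(h^3)$, the conditional mean and variance of this increment are

$$
h^2\Big[N\sin^2\varphi-(1+2g)\cos^2\varphi-\frac{N-1}2\sin^22\varphi\Big]
\qquad\text{and}\qquad h^2(N-1)\sin^22\varphi.\tag{17}
$$

For $l\in\{2,4\}$, (16) gives

$$e^{\mathrm il\varphi_{k+1}}-e^{\mathrm il\varphi_k}=\mathrm ilh\,e^{\mathrm il\varphi_k}+hm_k+O(h^2),$$

where the $m_k$ are bounded martingale differences. Sum over $k<\bar k$. The left side telescopes, $h\sum_km_k$ is bounded in $L^2$, and the errors total $O(1)$. Hence $h^2\sum_{k<\bar k}e^{\mathrm il\varphi_k}\to0$ in $L^2$.

When the expressions in (17) are summed over $k<\bar k$, we may therefore replace them by their averages over $\varphi$. The two sums converge in probability to

$$\tau\Big(\frac{N-1}4-g\Big)=-\frac{\nu_0v}2\qquad\text{and}\qquad\frac{(N-1)\tau}2=v .$$

We now use the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2). If the entries of a martingale difference array are bounded by constants tending to zero, and their conditional variances sum in probability to a constant $v$, then the row sums converge in law to $\mathcal N(0,v)$. Applying it to the centered increments proves (i).

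(ii) By (16), $\log(z^{k+1}/z^k)=\mathrm ih+hm_k'+O(h^2)$ with bounded martingale differences $m_k'$. Over $k'$ steps these terms sum to $\mathrm i\pi/2$, with an error $O(\sqrt h)$ in $L^2$.

(iii) By (i) and Fatou's lemma,

$$\liminf_{a\to0}\ \mathbb E|z^{\bar k}/z^0|^{2\nu}\ge\exp\big(\nu(\nu-\nu_0)v/2\big).$$

Choose $\tau$ so that the right side exceeds $3^{2\nu}$. If the claim failed, there would be a sequence $a\to0$ with starting points violating it. This contradicts the last display. ∎

## E. Proof of Lemma 4

Let $k_1<k_2<\dots$ be the iterations at which block 1 is drawn. Put $T_j=k_{j+1}-k_j$, $\xi_j=x^{k_j+1}$, $\xi_0=0$ and $\vartheta=\vartheta(s)$. By (3),

$$\xi_j=(1-s)\xi_{j-1}-\epsilon ap^{k_j},\qquad p^{k_{j+1}}=p^{k_j}+\rho aT_j\xi_j .$$

Eliminating $p$ gives

$$\xi_{j+1}=(2-s)(1-\vartheta T_j)\,\xi_j-(1-s)\,\xi_{j-1}.$$

Here $T_j$ has the law of $T$ and is independent of $(k_j,\xi_j)$.

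By monotone convergence, there is $\theta\in(0,1)$ with $\|\theta^T(1-\vartheta T)\|_{2\nu}\ge1$. Let $n_0=0$ and $n_j=\|\theta^{k_j}\xi_j\|_{2\nu}$ for $j\ge1$. Independence and the triangle inequality give $n_{j+1}\ge(2-s)n_j-(1-s)n_{j-1}$, that is,

$$n_{j+1}-n_j\ge(1-s)(n_j-n_{j-1}).$$

Since $\xi_1=-\epsilon a$, it follows that $n_j\ge n_1>0$ for all $j\ge1$. Therefore

$$\sum_k\theta^{2\nu k}\,\mathbb E|x^{k+1}|^{2\nu}\ge\sum_jn_j^{2\nu}=\infty .$$

By the root test, the upper limit in the lemma is at least $\theta^{-2\nu}>1$. ∎

## F. Proof of Theorem 2

(i) Fix $\nu'\in(\bar\nu,\nu)$. We claim that for some $a$ with $\epsilon\gamma a^2<\sigma$, the run on $(\mathrm E_a)$ from $x^0=0$, $p^0=1$ satisfies

$$\limsup_k\big(\mathbb E\|w^k\|^{2\nu'}\big)^{1/k}>1.\tag{18}$$

If $\nu'>\nu_0$, apply Lemma 3(iii) conditionally on successive intervals of length $\bar k$. This gives $\|z^{j\bar k}\|_{2\nu'}\ge3^j|z^0|$ for small $a$.

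If $\nu'>\nu_1$, then by continuity the hypothesis of Lemma 4 holds with exponent $\nu'$ for some $s<\sigma$.

Either way (18) holds, and Jensen's inequality gives (i). We keep this $a$ below.

(ii) Suppose that, for some $C$, the stated probability is at most $\delta$ for all $t$ and $\delta$. By (15), $\mathbb P(|p^k-1|>\lambda)=O(\lambda^{-2\nu})$ uniformly in $k$. Hence $\sup_k\mathbb E|p^k|^{2\nu'}<\infty$. Since $x^{k+1}=(p^{k+1}-p^k)/(\rho a)$, this contradicts (18).

(iii) We add to block 1 two variables that record a large excursion. Let $a'>0$ satisfy $\epsilon\gamma(a^2+2a'^2)=\sigma$. For a slope $\varsigma>0$, take $u_1=(x,v_+,v_-)\in\mathbf R\times[0,\infty)^2$ and

$$
J_1(u_1)=\varsigma(v_++v_-)+\frac{v_+^2+v_-^2}{2\epsilon},\qquad\text{with the constraint}\quad ax+a'(v_+-v_-)=0 .
$$

The other blocks are as in $(\mathrm E_a)$. Then $w^*=0$ and $F(u^*)=0$.

To check GSMS, let $\xi\in H(w)$. Its $x$-component is $ap$, which bounds $p$. If $v_\pm>0$, the corresponding component is $\varsigma+v_\pm/\epsilon\pm a'p$, so $v_\pm\le\epsilon(\|\xi\|+a'|p|)$. The remaining components bound $u_2,\dots,u_N$ and then $x$. Thus GSMS holds with a constant independent of $\varsigma$.

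If block 1 is drawn while $v_\pm=0$, the new values are

$$v_\pm=\tfrac\epsilon2(\mp a'q^k-\varsigma)_+.\tag{19}$$

So the run from $u^0=0$, $p^0=1$ coincides with the run on $(\mathrm E_a)$ until block 1 is drawn with $a'|q^k|>\varsigma$.

For the run on $(\mathrm E_a)$ and $\lambda\ge1$, let $\tau$ be the first $k$ with $\|w^k\|>\lambda$, and let $P(\lambda)=\mathbb P(\tau<\infty)$. Then

$$\sup_{\lambda\ge1}\lambda^{2\nu}P(\lambda)=\infty,\tag{20}$$

since otherwise $\sup_k\|w^k\|$ would have a finite moment of order $2\nu'$, contrary to (18).

We next choose three constants that do not depend on $\lambda$.

- Take $Q\ge1$ such that $|q^k|\le Q\|w^k\|$ and $\|w^{k+1}\|\le Q\|w^k\|$ in (3).
- Take $l>0$ such that $\max\{|x|,\,|x-\epsilon a(p+\gamma ax)|\}\ge l\|(x,p)\|$ for all $x,p$. This is possible because the two linear forms are independent.
- Take an integer $j_0$ with $j_0\rho al\ge Q^3+2Q^2$.

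Set $\varsigma=a'Q^2\lambda$. For $k\le\tau$ we have $|q^k|\le Q^2\lambda$, so the two runs agree up to and including $w^{\tau+1}$. On $\{\tau<\infty\}$, prescribe the next $j_0+2$ draws as follows.

1. At iteration $\tau$, draw block 1 or block 2, whichever gives $|x^{\tau+1}|\ge l\lambda$. In either case $|q^{\tau+1}|\le Q^3\lambda$.
2. Draw block 2 for $j_0$ iterations. This adds $j_0\rho ax^{\tau+1}$ to $q$, so afterwards $a'|q|\ge2\varsigma$.
3. Draw block 1. By (19), one of $v_\pm$ becomes at least $\epsilon\varsigma/2$.

The event that $\tau<\infty$ and these draws occur has probability $N^{-j_0-2}P(\lambda)$, which we denote by $2\delta$. The variables $v_\pm$ are always nonnegative, and $F(u)\ge\varsigma(v_++v_-)$. On this event, for all $t\ge\tau+j_0+1$,

$$(t+1)F(\bar u_t)\ge\tfrac12\epsilon\varsigma^2=\tfrac12\epsilon a'^2Q^4\lambda^2 .$$

For all large $t$, this inequality therefore holds with probability greater than $\delta$. By (20), we can choose $\lambda$ so that its right side exceeds $C\delta^{-1/\nu}$. ∎

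## G. Proof of Theorem 3

By Lemma 1, $V_0$ is at most $E_0$ times a constant that depends only on the fixed parameters. The first inequality thus follows from Theorem 1 with $\kappa=1$. The second follows from Theorem 2, whose instances have $E_0=1$ and $\Psi=F-F(u^*)$. It remains to bound $\bar\nu$ in terms of $\eta=R-\sigma$.

If $\eta>1/200$, then $\nu_0\le8R-1\le7+8\eta\le1+1208\,\eta$.

Now let $\eta\le1/200$. Put $\vartheta_*=2/(2N-1)$ and write $\vartheta(\sigma)=(1-\theta)\vartheta_*$. Then

$$
1-\theta=\frac{2N-1}{2NR-1}\cdot\frac\sigma{2-\sigma},\qquad\text{so}\qquad
0<\theta\le\tfrac43(R-1)+2(1-\sigma)\le2\eta\le0.01 .
$$

Let $f(s)=\ln\mathbb E|1-\vartheta(\sigma)T|^s$, which is convex in $s$. By (2),

$$f(2)=\ln\big(1-2N\vartheta(\sigma)\theta\big)\ge\ln(1-8\theta/3)\ge-3\theta .$$

Since $T$ is memoryless, $\mathbb E(\vartheta_*T-1)_+=(1-1/N)^{N-1}$. Hence

$$\mathbb E|1-\vartheta_*T|=2\Big(1-\frac1N\Big)^{N-1}-\frac1{2N-1}\le\frac89 .$$

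For the last inequality, the value is $2/3$ at $N=2$, and the first term is at most $8/9$ for $N\ge3$.

It follows that $f(1)\le\ln\big(\frac89(1-\theta)+\theta\big)\le\ln0.89$, and so $f(2)-f(1)\ge0.08$. By convexity,

$$0=f(2\nu_1)\ge-3\theta+0.08\,(2\nu_1-2).$$

Thus $\nu_1\le1+19\theta\le1+38\eta$. ∎

## H. Proof of Theorem 4

Write $\Xi=\bar B\bar D^2+\bar A\bar DM\sqrt\ell+\bar e\ell$.

*Step 1: upper bound.* The parameters (4) satisfy Assumption 2 with $\sigma=\frac12$ and $R=\ell+\frac1{2N}$. The exponent in Theorem 1 is then at least $c\ell$, so $\delta^{-1/\nu}\le\exp(1/c)$.

By (1), $\Psi(u^0)\le\bar e$, and also $\|r^0\|\le\bar e/M$. Lemma 1 gives

$$
V_0\lesssim(\bar B+\gamma\bar A^2)\bar D^2+\ell\Big(\frac{\gamma\bar e^2}{M^2}+\frac{M^2}\gamma+\bar e\Big)\lesssim\Xi .
$$

Since $\ell M^2/\gamma\le\Xi$, we also have $M\sqrt{NV_0/\rho}=N\sqrt{V_0\,\ell M^2/\gamma}\lesssim N\Xi$. Finally, (1) gives $\mathrm{Err}(u)\le\Psi(u)+2M\|Au-b\|$. Theorem 1(i) now yields the upper bound.

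For the lower bound, fix any admissible triple. It suffices to obtain each term of $\Xi$ separately.

*Step 2: the term $\bar A\bar DM\sqrt\ell$.* Run RPDC on $(\mathrm E_a)$ from $x^0=\bar D$ and $p^0=0$. For small $a$ this instance belongs to the class, and $|z^0|^2\ge\bar D^2/\epsilon$.

Let $\zeta_\delta$ be the number that a standard normal variable exceeds with probability $3\delta$. Since $\delta\le1/20$, we have $\zeta_\delta\gtrsim\sqrt\ell$. Put $\lambda=\exp(\zeta_\delta^2/(2\nu_0))$, and choose $\tau$ in Lemma 3 so that $v=2\ln\lambda/\nu_0$. Then

$$\mathbb P\big(|z^{\bar k}|^2>\lambda|z^0|^2\big)\to3\delta\qquad(a\to0).$$

By Lemma 3(ii), with probability tending to one,

$$\max\big\{|\mathrm{Im}\,z^{\bar k}|,\ |\mathrm{Im}\,z^{\bar k+k'}|\big\}\ge|z^{\bar k}|/2 .$$

Recall that $\mathrm{Im}\,z^k=p^{k-1}/\sqrt{N\rho}$. For small $a$, there is therefore a deterministic $t\in\{\bar k-2,\ \bar k+k'-2\}$ such that $|p^{t+1}|^2>N\rho\lambda\bar D^2/(4\epsilon)$ with probability greater than $\delta$.

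We have $1/\epsilon>\gamma\bar A^2$, $\gamma/\rho\ge N\nu_0/8$ and $\nu_0\lambda\ge\zeta_\delta^2$. On the above event, (15) thus gives

$$
(t+1)\,\mathrm{Err}(\bar u_t)\ge\frac{M\bar D}2\sqrt{\frac{N\lambda}{\rho\epsilon}}
\ge\frac{N\bar A\bar DM}2\sqrt{\frac{\nu_0\lambda}8}\ge\frac{N\bar A\bar DM\,\zeta_\delta}6 .
$$

*Step 3: the term $\bar B\bar D^2$.* Take $A=0$, $b=0$, $G=0$, $\mathbf U_1=[0,\infty)$ and $J_1(u_1)=\varsigma u_1$. For $i\ge2$ take $\mathbf U_i=\{0\}$ and $J_i=0$. Start at $u_1^0=\bar D$.

Let $\varsigma=\bar D/(4\epsilon j)$, with the integer $j$ so large that $\varsigma\bar D\le\bar e$. Each draw of block 1 lowers $u_1$ by at most $\bar D/(4j)$. By Markov's inequality, with probability at least $\frac12$ there are at most $2j$ such draws in the first $t+1=Nj$ iterations. In that case

$$(t+1)\,\mathrm{Err}(\bar u_t)\ge\frac{Nj\varsigma\bar D}2=\frac{N\bar D^2}{8\epsilon}\ge\frac{N\bar B\bar D^2}8 .$$

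*Step 4: the term $\bar e\ell$.* Use the problem of Step 3 with $\varsigma=\bar e/\bar D$, and let $t+1=\lfloor N\ell/2\rfloor$. Block 1 is never drawn in these iterations with probability $(1-1/N)^{t+1}\ge2^{-\ell}>\delta$. In that case $(t+1)\,\mathrm{Err}(\bar u_t)=(t+1)\bar e\ge N\bar e\ell/4$. ∎

## I. Proof of Proposition 1

The two constraint rows are orthogonal, so $\|A\|^2=n$ when $a^2\le n$. Since $B_G=\alpha$, Assumptions 1 and 2 hold for small $a$ and $\alpha$.

Let $x$ be the difference of the first two holdings divided by $\sqrt2$, and let $p$ be the multiplier of the constraint $\mu^\top u=ax=0$. The budget constraint enters the gradient steps of both holdings equally, so it cancels in $x$. Soft thresholding moves each holding by at most $\epsilon\lambda$. Hence

$$
x^{k+1}=x^k-\chi_k\epsilon\big[\alpha x^k+a(p^k+\gamma ax^k)\big]+\xi_k,\qquad p^{k+1}=p^k+\rho ax^{k+1},
$$

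with $|\xi_k|\le\sqrt2\,\epsilon\lambda$. For $\alpha=\lambda=0$ this is (3).

Define $z^k$ from $(x^k,p^k)$ as in Section 4.1, with $y^k=p^k-\rho ax^k$, and fix a small $a$ and $\bar k$ by Lemma 3(iii). Then

$$z^{(j+1)\bar k}=\Pi_jz^{j\bar k}+\xi_j' .$$

Here $\Pi_j$ is a random real-linear map independent of $z^{j\bar k}$, and $|\xi_j'|\le C$ for a deterministic $C$ that does not depend on the starting point.

The map $\Pi_j$ takes finitely many values, each continuous in $\alpha$. For small $\alpha>0$, Lemma 3(iii) therefore gives $\|\Pi_jz\|_{2\nu}\ge2|z|$ for all $z$. It follows that

$$\|z^{(j+1)\bar k}\|_{2\nu}-C\ge2\big(\|z^{j\bar k}\|_{2\nu}-C\big).$$

Any starting point with $|z^0|>C$ gives the claim. ∎
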